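# Smoothness of the value function in optimal stochastic control with G-Brownian motion

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fei and Fei derived the HJB equation of a control problem driven by G-Brownian motion under the hypothesis that the value function is $C^{1,2}$. In general this equation is neither convex nor concave in the Hessian. We consider a compact control set, a nondegenerate diffusion, and Lipschitz data that are Hölder continuous in time. We first prove the hypothesis, before the terminal time and in any dimension, when either the volatility ambiguity is small or the control changes the shape of the covariance only slightly. The required smallness depends on the dimension and on a bound for the ambiguity and for the range of the covariance. Then, without smallness, we prove $C^{1,2}$ regularity near every point at which the value function has a second-order expansion with invertible Hessian. Next we show that these restrictions cannot be dropped. In dimension 144, for every positive amount of ambiguity, there is a uniformly nondegenerate problem whose value function is not $C^{1,2}$ near any point of a set of positive measure.

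**MR(2020) Subject Classification** 93E20; 60G65; 35K55; 35B65

## §1 Introduction

A controller may be unsure of the outcome of a noise, and she may also be unsure of its law. When the second, Knightian, kind of uncertainty concerns volatility, it is naturally described by Peng's G-Brownian motion [19].

First, we recall the control theory of this model. Fei and Fei [9] formulated a principle of optimality for a controller who minimizes her worst expected cost. Their Theorem 3.7 states that the value function $V$ satisfies
$$V_t+\inf_{u\in\mathbf U}\big\{G(g^\top V_{xx}g)+\langle f,V_x\rangle+\Phi_1\big\}=0,\tag{1.1}$$
provided that $V\in C^{1,2}$. Hu and Ji [13] and Hu, Ji and Li [14] later proved, for more general recursive costs, that $V$ is the unique viscosity solution. These results do not say when the hypothesis of [9] holds. The question matters because the optimal feedback is computed from $V_{xx}$.

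Second, we recall the regularity theory. Without ambiguity (1.1) is concave in $V_{xx}$, and without control in $g$ it is convex. For nondegenerate $g$, both cases are covered by the Evans–Krylov theorem [5, 22]. When both features are present, (1.1) is an Isaacs equation. Classical solvability of nonconvex equations is known in two space variables [18, 1], for almost linear operators [3], and under special structural conditions [4, 11]. For elliptic Isaacs equations close to Bellman equations, Pimentel [20] proved $W^{2,p}$ and log-Lipschitz gradient estimates. He obtained a pointwise $C^{2,\alpha}$ estimate when the discrepancy decays at the point. Partial regularity is known for differentiable operators [21, 2] and for certain nondifferentiable elliptic ones [12].

Third, general uniformly elliptic equations have singular solutions. These were discovered by Nadirashvili and Vlăduţ [17], and examples are now known in dimension four [23]. Chu [6] showed that the singular set can be large. However, the operators in these works are not given in the form (1.1), let alone with $G$ close to a linear function.

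Next, we describe our results. They concern nondegenerate $g$, under Assumptions 3.1 and 3.4 below. Let $\kappa\ge1$ be the ratio of the largest to the smallest variance of the noise. Let $\mu\ge1$ measure how far the matrices $gg^\top$ of different controls are from being proportional. Let $R$ bound both $\kappa$ and the ratios between these matrices.

- If $\min\{\kappa,\mu\}\le1+\delta(m,R)$, where $m$ is the state dimension, then $V$ is a classical solution for $t<T$ (Theorem 3.6). No decay of the discrepancy is required.
- For all $\kappa$ and $\mu$, $V$ is classical near each point at which it has a second-order expansion with invertible Hessian (Theorem 3.7).
- For $m=144$ and every $\kappa>1$, smoothness can fail on a set of positive measure (Theorem 4.4). Thus $\delta$ must depend on $R$, and invertibility cannot be omitted.

The positive results use Caffarelli's compactness method [5] in Wang's parabolic form [22]. The additional ingredient is that the Hamiltonian stays close to a good operator after being recentred at an arbitrary matrix and magnified by an arbitrary factor. For large $\kappa$ this rests on a multiplicative perturbation argument of the kind used by Eisenstat and Ipsen [8]. In the counterexample we follow [17] in constructing the function before the operator. The accumulation of singular points on a nowhere dense set is in the spirit of [6].

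The paper is arranged as follows. Section 2 contains the notation and the analytic lemmas. Section 3 proves the smoothness theorems and a verification theorem. Section 4 constructs the singular value function, and Section 5 concludes.

## §2 Preliminaries

Let $\mathbb S(d)$ be the space of symmetric $d\times d$ matrices. We write $|A|$ for the Frobenius norm and $\|A\|$ for the operator norm. For symmetric $A=A^+-A^-$, put $\|A\|_1=\operatorname{tr}(A^++A^-)$. Fix $0<\underline\sigma\le\bar\sigma$. As in [9], let
$$\Sigma=\{\Lambda\in\mathbb S(d):\underline\sigma^2I\le\Lambda\le\bar\sigma^2I\},\qquad 
G(A)=\tfrac12\max_{\Lambda\in\Sigma}\operatorname{tr}(\Lambda A)=\tfrac12\big(\bar\sigma^2\operatorname{tr}A^+-\underline\sigma^2\operatorname{tr}A^-\big).$$
The last expression defines $G$ on symmetric matrices of any size. The *ambiguity ratio* is $\kappa=\bar\sigma^2/\underline\sigma^2$. For the G-expectation $\hat{\mathbb E}$, the G-Brownian motion $B$ and the space $M_G^2$, see [19].

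**Lemma 2.1** *Let $\underline\sigma=1$, and let $b$ be an $m\times m$ matrix with $\|b-I\|\le\eta\le1/2$. Then $M\mapsto G(b^\top Mb)-G(M)$ is Lipschitz on $\mathbb S(m)$ with constant $C(m)\kappa\eta$.*

*Proof.* The function is Lipschitz, so it suffices to bound its gradient at invertible $M$. Put $M'=b^\top Mb$, and let $P,P'$ be the positive spectral projections of $M,M'$. The gradient is
$$\tfrac12\,b\big(I+(\kappa-1)P'\big)b^\top-\tfrac12\big(I+(\kappa-1)P\big).$$
Let $e,e'$ be unit eigenvectors of $M,M'$ whose eigenvalues $\lambda,\lambda'$ have opposite signs. Since $M'b^{-1}=b^\top M$,
$$\lambda'\langle e',b^{-1}e\rangle=\lambda\langle be',e\rangle .$$
The two inner products therefore have opposite signs or both vanish. Each lies within $2\eta$ of $\langle e',e\rangle$, so $|\langle e',e\rangle|\le2\eta$. From $P-P'=P(I-P')-(I-P)P'$ we obtain $|P-P'|\le4m\eta$, which gives the bound. ∎

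In the rest of this section equations run forward in time, and $Q_r=(-r^2,0]\times\{|x|<r\}$. A *solution* in $Q_r$ is a continuous function that is a viscosity solution in the interior. A *polynomial* is an expression $c+c't+\langle p,x\rangle+\frac12\langle Nx,x\rangle$. An operator $F$ on $\mathbb S(m)$ is *$\ell$-elliptic* if
$$\ell^{-1}\operatorname{tr}N\le F(M+N)-F(M)\le\ell\operatorname{tr}N\qquad\text{for all }N\ge0 .$$
Let $\mathcal P^\pm$ be the corresponding Pucci operators. Constants depending only on $m$ and $\ell$ are called *universal*. We use two known results.

**(A)** (Krylov–Safonov; see [22, 7].) If $|w|\le1$ and
$$\mathcal P^-(w_{xx})-|w_x|-1\le w_t\le\mathcal P^+(w_{xx})+|w_x|+1$$
in the viscosity sense, then $w$ has universal interior Hölder estimates, up to the top of the cylinder. The difference of two solutions of $w_t=F(w_{xx})$, with $F$ $\ell$-elliptic, satisfies these inequalities without the lower-order terms.

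**(B)** (Evans–Krylov, Nirenberg, Caffarelli; see [5, Theorems 6.6 and 8.1] and [10, Chapter 4].) Let $\Gamma$ be $\ell$-elliptic with $\Gamma(0)=0$. Suppose that $\Gamma$ is convex or concave, or that $m\le2$. For every $\alpha$ below a universal positive exponent, viscosity solutions of $\Gamma(w_{xx})=\psi(x)$ have interior $C^{2,\alpha}$ norms at most $C(\sup|w|+\|\psi\|_{C^\alpha})$. Here $C$ depends only on $m,\ell,\alpha$ and the domains.

**Definition 2.2** Let $\mathcal M$ be the set of operators $h\circ\Gamma$, where $\Gamma$ is as in (B), $h(0)=0$, and the difference quotients of $h:\mathbb R\to\mathbb R$ lie in $[\ell^{-1},\ell]$. An operator $F$ is *$\delta$-close to $\mathcal M$* if $|F-F^0|\le\delta$ on $\{|M|\le1/\delta\}$ for some $F^0\in\mathcal M$. We also put
$$F_{N,\varepsilon}(M)=\varepsilon^{-1}\big(F(N+\varepsilon M)-F(N)\big).$$

The set $\mathcal M$ is compact for locally uniform convergence.

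**Lemma 2.3** *There are universal $C$ and $\bar\alpha>0$ with the following property. Let $F\in\mathcal M$, and let $w$ solve $w_t=F(w_{xx})$ in $Q_{3/4}$ with $|w|\le1$. Then there is a polynomial $\pi$ with coefficients bounded by $C$ such that $\pi_t=F(\pi_{xx})$ and $|w-\pi|\le Cr^{2+\bar\alpha}$ in $Q_r$ for $r\le1/2$.*

*Proof.* Apply (A) repeatedly to difference quotients in $t$, as in [5, Section 5.3]. This shows that $w_t$ exists and has a universal Hölder bound in $Q_{5/8}$.

Suppose that $\phi(x)$ touches $w(t_0,\cdot)$ strictly from above at $x_0$, where $t_0<0$. Then $w-\phi-(t-t_0)^2/\varepsilon$ has local maxima converging to $(t_0,x_0)$ as $\varepsilon\to0$. At these maxima the time derivative of the test function equals $w_t$. Hence $w_t(t_0,x_0)\le F(\phi_{xx}(x_0))$. The same argument applies from below.

Writing $F=h\circ\Gamma$, we see that each time slice solves $\Gamma(w_{xx})=h^{-1}(w_t)$. By (B), the slices have a universal $C^{2,\bar\alpha}$ bound on $\{|x|\le1/2\}$. The bound and the equation pass to $t=0$ by continuity. Take for $\pi$ the second-order Taylor polynomial of $w(0,\cdot)$ at $0$, plus $t\,w_t(0,0)$. ∎

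**Lemma 2.4** *There are universal $\theta,\delta_0\in(0,1/4]$ and $C_0$ with the following property. Let $F$ be $\delta_0$-close to $\mathcal M$. Let $H(z,p,M)$ be continuous and $\ell$-elliptic in $M$, with*
$$|H(z,p,M)-F(M)|\le\delta_0(1+|p|+|M|),\qquad z=(t,x)\in Q_1 .$$
*If $w_t=H(z,w_x,w_{xx})$ and $|w|\le1$ in $Q_1$, then there is a polynomial $\pi$ with coefficients bounded by $C_0$ such that $\pi_t=F(\pi_{xx})$ and $|w-\pi|\le\theta^2/4$ in $Q_\theta$.*

*Proof.* With $C$ from Lemma 2.3, choose $\theta$ so that $C\theta^{\bar\alpha}\le1/8$, and put $C_0=C+1$. Suppose that $(F_j,H_j,w_j)$ are counterexamples with $\delta_j\to0$ in place of $\delta_0$.

Since $|H_j(z,p,0)|\le2\delta_j(1+|p|)$, (A) applies to $w_j$. Along a subsequence, $w_j\to w$ uniformly in $Q_{3/4}$, and both $F_j$ and $H_j$ converge locally uniformly to some $F^0\in\mathcal M$. By stability, $w_t=F^0(w_{xx})$.

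Let $\pi$ be the polynomial of Lemma 2.3 for $w$. For large $j$, the polynomial $\pi+(F_j(\pi_{xx})-F^0(\pi_{xx}))t$ has all the required properties for $w_j$. This is a contradiction. ∎

Now let $H$ be continuous and $\ell$-elliptic in $M$. Suppose that, for some $L$ and $\nu\in(0,1]$,
$$|H(z,p,M)-H(z',q,M)|\le L|p-q|+L\,\mathrm d(z,z')^\nu(1+|q|+|M|),\tag{2.1}$$
where $\mathrm d(z,z')=\max\{|x-x'|,|t-t'|^{1/2}\}$. Put
$$\alpha=\min\{\nu,\log2/\log(1/\theta)\},\qquad C_1=C_0/(1-\theta^\alpha).$$
A polynomial $\pi$ *fits* $H$ at $z$ if $\pi_t=H(z,\pi_x(z),\pi_{xx})$.

**Proposition 2.5** *There is $c_1=c_1(m,\ell,\nu)>0$ with the following property. Let $w$ solve $w_t=H(\cdot,w_x,w_{xx})$ in $z+Q_{r_0}$, where $r_0\le1$. Let $\pi_0$ fit $H$ at $z$, with gradient $p_0$ at $z$ and Hessian $N_0$. Suppose that, for some $\varepsilon_0>0$:*

*(i) $|w-\pi_0|\le\varepsilon_0r_0^2$ in $z+Q_{r_0}$;*

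*(ii) $H(z,p,\cdot)_{N,\varepsilon}$ is $\delta_0$-close to $\mathcal M$ whenever $p\in\mathbb R^m$, $|N-N_0|\le C_1\varepsilon_0$ and $0<\varepsilon\le\varepsilon_0$;*

*(iii) $Lr_0^\nu\big(1+(1+|p_0|+|N_0|)/\varepsilon_0\big)\le c_1$.*

*Then some polynomial $\pi$ satisfies $|w-\pi|\le C(m,\ell,\nu)\varepsilon_0r_0^{-\alpha}r^{2+\alpha}$ in $z+Q_r$ for all $r\le r_0$.*

*Proof.* Take $z=0$, and put $r_k=\theta^kr_0$ and $\varepsilon_k=\theta^{k\alpha}\varepsilon_0$. We construct polynomials $\pi_k$ fitting $H$ at $0$, with gradients $p_k$ at $0$ and Hessians $N_k$, such that
$$|w-\pi_k|\le\varepsilon_kr_k^2\ \text{ in }Q_{r_k},\qquad |p_{k+1}-p_k|\le C_0\varepsilon_kr_k,\qquad |N_{k+1}-N_k|\le C_0\varepsilon_k .$$
Given $\pi_k$, write $r=r_k$ and $\varepsilon=\varepsilon_k$. The function $(w-\pi_k)(r^2t,rx)/(\varepsilon r^2)$ is bounded by $1$ in $Q_1$. It solves the equation with Hamiltonian
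$$\tilde H(t,x,p,M)=\varepsilon^{-1}\big[H(r^2t,rx,\,p_k+rN_kx+\varepsilon rp,\,N_k+\varepsilon M)-H(0,p_k,N_k)\big].$$
The operator $F=H(0,p_k,\cdot)_{N_k,\varepsilon}$ is $\delta_0$-close to $\mathcal M$ by (ii). By (2.1),
$$|\tilde H-F|\le Lr^\nu\Big(\frac{1+|p_k|+2|N_k|}{\varepsilon}+|p|+|M|\Big).$$
We have $r_k^\nu/\varepsilon_k\le r_0^\nu/\varepsilon_0$ and $|p_k|+|N_k|\le|p_0|+|N_0|+2C_1\varepsilon_0$. Hence Lemma 2.4 applies if $c_1$ is small. Let $\tilde\pi$ be the polynomial it provides.

The polynomial $\pi_k+\varepsilon r^2\tilde\pi(t/r^2,x/r)$ has time derivative $H(0,p_k,N_{k+1})$. Replace this coefficient by $H(0,p_{k+1},N_{k+1})$ to obtain $\pi_{k+1}$. The change is at most $LC_0\varepsilon r\le\varepsilon/4$. Therefore, in $Q_{r_{k+1}}$,
$$|w-\pi_{k+1}|\le\tfrac12\varepsilon_kr_{k+1}^2\le\varepsilon_{k+1}r_{k+1}^2 .$$
This completes the induction. The coefficients of $\pi_k$ converge geometrically, and summing their increments gives the estimate for the limit $\pi$. ∎

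Suppose that the hypotheses hold at all points of a neighbourhood, with the same $r_0$ and $\varepsilon_0$. Then $w_t,w_x,w_{xx}$ exist and are locally Hölder continuous there, by the characterization of parabolic Hölder spaces through polynomial approximation.

## §3 Stochastic principle of optimality and smoothness

The controlled system is
$$dx(s)=f(s,x(s),u(s))\,ds+g(s,x(s),u(s))\,dB(s),\qquad x(t)=x\in\mathbb R^m,\tag{3.1}$$
where $g$ takes values in $\mathbb R^{m\times d}$. We use the formulation of [13, 14].

**Assumption 3.1** The set $\mathbf U$ is a nonempty compact subset of a Euclidean space. The functions $f,g,\Phi_1$ are continuous, and Lipschitz in $(x,u)$ uniformly in $t$. The function $\Phi_2$ is Lipschitz.

**Problem 3.2** Let $\mathcal U[t,T]$ consist of the $\mathbf U$-valued processes in the space $M_G^2(t,T)$ built from the increments of $B$ after time $t$. Find
$$V(t,x)=\inf_{u(\cdot)\in\mathcal U[t,T]}\hat{\mathbb E}\Big[\int_t^T\Phi_1(s,x(s),u(s))\,ds+\Phi_2(x(T))\Big].$$

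**Proposition 3.3** ([13]; [14, Section 4 and Theorem 5.1]) *Under Assumption 3.1, $V$ is continuous, is uniformly Lipschitz in $x$, and satisfies the principle of optimality. It is the unique continuous viscosity solution of (1.1) with at most linear growth and $V(T,\cdot)=\Phi_2$.*

**Assumption 3.4** The matrix $a=gg^\top$ is positive definite at every $(t,x,u)$. The functions $f,g,\Phi_1$ are Hölder continuous in $t$, uniformly in $u$ and locally uniformly in $x$.

Define the *shape ratio*
$$\mu(t,x)=\max_{u,u'\in\mathbf U}\frac{\lambda_{\max}\big(a(t,x,u')^{-1}a(t,x,u)\big)}{\lambda_{\min}\big(a(t,x,u')^{-1}a(t,x,u)\big)} .$$
It equals $1$ exactly when the control changes $a(t,x,\cdot)$ only by scalar factors.

**Lemma 3.5** *Let $\underline\sigma=1$, $\kappa\le R$ and $\ell=4R^2$. Consider*
$$F(M)=\inf_u\{G(b_uMb_u)+c_u\},$$
*where the numbers $c_u$ are bounded and the $b_u$ are positive definite symmetric matrices with $(2R)^{-1}I\le b_u^2\le2RI$. There is $\delta=\delta(m,R)>0$ such that $F_{N,\varepsilon}$ is $\delta_0$-close to $\mathcal M$, for all $N$ and all $\varepsilon>0$, in each of the following cases:*

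*(a) $\kappa\le1+\delta$;*

*(b) $\|s_u^{-1/2}b_u-I\|\le\delta$ for all $u$, with some $s_u\in[R^{-1},R]$;*

*(c) $m\le2$.*

*Without these conditions, for each invertible $N_0$ there is $\eta>0$, independent of $(b_u,c_u)$, such that the conclusion holds for $|N-N_0|\le\eta$ and $\varepsilon\le\eta$.*

*Proof.* Put $G^u(M)=G(b_uMb_u)$. Then
$$F_{N,\varepsilon}(M)=\inf_u\{c'_u+G^u_{N,\varepsilon}(M)\},\qquad c'_u=\varepsilon^{-1}\big(G^u(N)+c_u-F(N)\big),\qquad\inf_uc'_u=0 .\tag{3.2}$$
We keep the constants $c'_u$, however large they are, and approximate only the increments $G^u_{N,\varepsilon}$. Below, $C=C(m,R)$.

In case (a), we have $G(A)-\frac12\operatorname{tr}A=\frac12(\kappa-1)\operatorname{tr}A^+$. Hence $F_{N,\varepsilon}$ differs by at most $C\delta|M|$ from the concave operator $\inf_u\{c'_u+\frac12\operatorname{tr}(b_u^2M)\}$, which belongs to $\mathcal M$.

In case (b), Lemma 2.1 gives $|G^u_{N,\varepsilon}(M)-s_uG_{N,\varepsilon}(M)|\le C\delta|M|$. Hence $F_{N,\varepsilon}$ differs by at most $C\delta|M|$ from $h\circ G_{N,\varepsilon}$, where $h(r)=\inf_u\{c'_u+s_ur\}$. This operator belongs to $\mathcal M$ because $G_{N,\varepsilon}$ is convex.

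In both cases it suffices that $\delta\le1/2$ and $C\delta\le\delta_0^2$. In case (c), $F_{N,\varepsilon}$ itself belongs to $\mathcal M$.

Finally, let $N_0$ be invertible. The matrices $b_uN_0b_u$ lie in a fixed compact set of invertible matrices, near which $G$ is $C^1$. So for small $\eta$, uniformly in $u$,
$$|G^u_{N,\varepsilon}(M)-\operatorname{tr}(DG^u(N_0)M)|\le\delta_0\qquad\text{for }|M|\le1/\delta_0 .$$
Substituting these linear functions in (3.2) gives a concave member of $\mathcal M$. ∎

**Theorem 3.6** (HJB equation I) *For every $m$ and $R\ge1$ there is $\delta=\delta(m,R)>0$ with the following property. Let Assumptions 3.1 and 3.4 hold, and let $(t_0,x_0)\in[0,T)\times\mathbb R^m$. Suppose that*
$$\kappa\le R,\qquad a(t_0,x_0,u)\le R\,a(t_0,x_0,u')\ \text{ for all }u,u',\qquad\min\{\kappa,\mu(t_0,x_0)\}\le1+\delta .\tag{3.3}$$
*Then $V_t,V_x,V_{xx}$ exist and are Hölder continuous near $(t_0,x_0)$, and (1.1) holds there pointwise. In particular, $V\in C^{1,2}([0,T)\times\mathbb R^m)$ if (3.3) holds at every point, with $R$ allowed to depend on the point. For $m\le2$, condition (3.3) is not needed.*

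*Proof.* Replacing $g$ by $\underline\sigma g$, we may assume $\underline\sigma=1$. A linear change of the state variable gives $a(t_0,x_0,u_0)=I$ for some $u_0$. Neither operation affects (3.3). If $m\le2$, we choose $R$ so large that the first two inequalities in (3.3) hold.

Put $b_u=a(t,x,u)^{1/2}$. The matrices $g^\top Mg$ and $b_uMb_u$ have the same nonzero eigenvalues, so $G$ takes the same value on them. Near $(t_0,x_0)$ we have $(2R)^{-1}I\le b_u^2\le2RI$. Therefore $w(t,x)=V(T-t,x)$ solves an equation $w_t=H(z,w_x,w_{xx})$ near $z_0=(T-t_0,x_0)$, where $H$ is $\ell$-elliptic and satisfies (2.1). Each $H(z,p,\cdot)$ has the form in Lemma 3.5, with $c_u=\langle f,p\rangle+\Phi_1$.

Take $\delta$ from that lemma. If $\mu(t_0,x_0)\le1+\delta$, then
$$s_uI\le a(t_0,x_0,u)\le(1+\delta)s_uI$$
with $s_u\in[R^{-1},R]$. Since $\sqrt{1+\delta}\le1+\delta/2$, condition (b) holds in a neighbourhood. Otherwise (a) or (c) holds. Thus hypothesis (ii) of Proposition 2.5 holds at all $z$ near $z_0$, for any $N_0$ and $\varepsilon_0$.

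For such $z=(t_1,x_1)$, take
$$\pi_0=H(z,0,0)(t-t_1),\qquad\varepsilon_0=r_0^{-2}\big(1+\sup|w|+\sup|H(\cdot,0,0)|\big),$$
with the suprema over a fixed neighbourhood of $z_0$. Then (i) holds, and (iii) holds once $2Lr_0^\nu\le c_1$. Proposition 2.5 gives the regularity. A viscosity solution of class $C^{1,2}$ satisfies the equation pointwise. ∎

The case $m\le2$ is essentially known [1]; we include it because it needs no further argument.

**Theorem 3.7** (HJB equation II) *Let Assumptions 3.1 and 3.4 hold, with $m,\kappa,\mu$ arbitrary. Let $0<t_0<T$, and suppose that*
$$V(t,x)=\pi(t,x)+o\big(|t-t_0|+|x-x_0|^2\big)\qquad\text{as }(t,x)\to(t_0,x_0)$$
*for a polynomial $\pi$ with $\det\pi_{xx}\ne0$. Then $V_t,V_x,V_{xx}$ exist and are Hölder continuous near $(t_0,x_0)$, and (1.1) holds there pointwise.*

*Proof.* Choose $R$ so that the first two inequalities in (3.3) hold. Normalize and reverse time as in the preceding proof, keeping the name $\pi$. By the viscosity property, $\pi$ fits $H$ at $z_0$.

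Put $N_0=\pi_{xx}$ and take $\eta$ from the last part of Lemma 3.5. With $\varepsilon_0=\eta/(1+C_1)$, hypothesis (ii) of Proposition 2.5 holds near $z_0$.

If $\mathrm d(z,z_0)\le r_0$, a change of order $r_0^\nu$ in the time derivative of $\pi$, keeping its value at $z$, gives a polynomial $\pi_0$ fitting $H$ at $z$. Then $|w-\pi_0|=o(r_0^2)$ in $z+Q_{r_0}$, uniformly in such $z$. Hence (i) and (iii) hold when $r_0$ is small. ∎

We next obtain the optimal feedback. Suppose that $V\in C^{1,2}([0,T)\times\mathbb R^m)$. Let $\hat u(t,x)$ be a Borel minimizer in (1.1). Let $\hat\Lambda(t,x)\in\Sigma$ be a Borel maximizer of $\operatorname{tr}(\Lambda g^\top V_{xx}g)$ at $u=\hat u(t,x)$.

A *closed-loop model* is a filtered probability space carrying two processes: a continuous martingale $B$ with $d\langle B\rangle_s=\Lambda_s\,ds$ and $\Lambda_s\in\Sigma$, and an adapted solution of (3.1) with $u(s)=\hat u(s,x(s))$.

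**Theorem 3.8** (Verification) *Let Assumptions 3.1 and 3.4 hold, and suppose that $m\le2$ or that (3.3) holds at every point. In every closed-loop model started from $(t,x)$, the expected cost is at most $V(t,x)$. Equality holds if $\Lambda_s=\hat\Lambda(s,x(s))$. Such a model exists if, in addition, $f$ and $g$ are bounded and $a$ is uniformly positive definite.*

*Proof.* By Theorem 3.6, Itô's formula applies on $[t,T']$ for $T'<T$. The drift of $V(s,x(s))+\int_t^s\Phi_1\,dr$ is
$$\tfrac12\operatorname{tr}(\Lambda_sg^\top V_{xx}g)-G(g^\top V_{xx}g)\le0,$$
and it vanishes when $\Lambda_s=\hat\Lambda(s,x(s))$. The stochastic integral is a martingale, because $V_x$ is bounded and $f,g$ have linear growth. Take expectations and let $T'\uparrow T$ by dominated convergence.

Under the additional assumptions, the equation with drift $f$ and diffusion coefficient $g\hat\Lambda^{1/2}$ has a weak solution [15, Section 2.6]. If $W$ is its Brownian motion, put $B=\int\hat\Lambda^{1/2}dW$. ∎

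**Example 3.9** Let $g(t,x,u)=k(t,x,u)\,g_0(t,x)$ with a scalar leverage $k>0$, and let Assumptions 3.1 and 3.4 hold. Then $\mu=1$. So $V$ is classical for $t<T$, in every dimension and for every ambiguity ratio. The drift and the running cost may both depend on the control.

## §4 Loss of smoothness under small ambiguity

Throughout this section $d=m$ and $\kappa>1$ is fixed. For symmetric $W$ put
$$\varphi(W)=\operatorname{tr}W+\tfrac\epsilon2\|W\|_1,\qquad\epsilon=1-\kappa^{-1}\in(0,1).$$
We begin with a criterion that produces the control set from a given function.

**Lemma 4.1** *Let $v$ be smooth in $\mathbb R^m\setminus\{0\}$, and let $\mathcal K\subset\mathcal D$ be compact subsets of $\mathbb R^m\setminus\{0\}$. Suppose that there are $m\times n$ matrices $J=J_y$, continuous in $y\in\mathcal K$, such that:*

*(J1) $J^\top v_{xx}(y)J=0$, and $v_{xx}(y)J$ has rank $n$;*

*(J2) the matrices $J^\top\partial_iv_{xx}(y)J$, $1\le i\le m$, are traceless and linearly independent;*

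*(J3) $\varphi(J^\top v_{xx}(x)J)>0$ for all $x\in\mathcal D\setminus\{y\}$.*

*Then there are invertible $m\times m$ matrices $u_y$, bounded together with their inverses uniformly in $y$, such that*
$$G(u_y^\top v_{xx}(y)u_y)=0,\qquad G(u_y^\top v_{xx}(x)u_y)\ge0\quad\text{for all }x\in\mathcal D .$$

*Proof.* All constants and error terms are uniform in $y\in\mathcal K$ and $x\in\mathcal D$. The constants do not depend on the small parameter $s$ introduced below. Write $Y=v_{xx}(y)$ and $X=v_{xx}(x)$.

*Step 1: a basis adapted to $y$.* Let the columns of $J_1$ be an orthonormal basis of $(\operatorname{range}J)^\perp$, and put $A=J^\top YJ_1$. By (J1), $AA^\top\ge cI$. For $J_2=J_1+\xi JA$ with $\xi\in\mathbb R$, we have
$$J^\top YJ_2=A,\qquad\operatorname{tr}(J_2^\top YJ_2)=\operatorname{tr}(J_1^\top YJ_1)+2\xi|A|^2 .$$
Choose $\xi$ so that the trace vanishes. The square matrix $(J,J_2)$ and its inverse are uniformly bounded.

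By (J2), for small $s>0$ there is a symmetric matrix $a_s=I+O(s^2)$ with
$$\operatorname{tr}\big(a_sJ^\top\partial_iv_{xx}(y)J\big)+s^2\operatorname{tr}\big(J_2^\top\partial_iv_{xx}(y)J_2\big)=0,\qquad1\le i\le m .$$
Put $\Gamma=(Ja_s^{1/2},\,sJ_2)$, $\tilde X=\Gamma^\top X\Gamma$ and $\tilde Y=\Gamma^\top Y\Gamma$. The function $x\mapsto\operatorname{tr}\tilde X$ vanishes at $y$ together with its gradient. Hence, for $x$ near $y$,
$$|\operatorname{tr}\tilde X|\le C|x-y|^2 .\tag{4.1}$$

Let $P$ be the positive spectral projection of $\tilde Y$, and put $S=2P-I$. We have
$$s^{-1}\tilde Y=Y_0+O(s),\qquad Y_0=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}.$$
Since $S\tilde Y=(\tilde Y^2)^{1/2}$, it follows that $SY_0=(Y_0^2)^{1/2}+o(1)$ as $s\to0$. The matrix $(Y_0^2)^{1/2}$ is block diagonal, and the upper right block of $SY_0$ is $S_{11}A$. Therefore
$$S_{11}=o(1).\tag{4.2}$$

*Step 2: the control.* Put $\Lambda_0=\bar\sigma^2P+\underline\sigma^2(I-P)$ and $u_y=\Gamma\Lambda_0^{-1/2}$. Then $2G(u_y^\top Yu_y)=\operatorname{tr}\tilde Y=0$. Moreover,
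$$2G(u_y^\top Xu_y)=\max\big\{\operatorname{tr}(\Lambda\tilde X):\ \kappa^{-1}P+(I-P)\le\Lambda\le P+\kappa(I-P)\big\}.$$
Let $P'$ be the positive spectral projection of $\tilde X$, and put $S'=2P'-I$. The matrix $\Lambda=I+\epsilon(P'-P)$ is admissible in this maximum. Thus
$$2G(u_y^\top Xu_y)\ge\operatorname{tr}\tilde X+\tfrac\epsilon2\mathcal B,\qquad\mathcal B=\|\tilde X\|_1-\operatorname{tr}(S\tilde X).\tag{4.3}$$
Expanding $(S-S')^2$ gives $2\mathcal B=\operatorname{tr}\big((S-S')^2(\tilde X^2)^{1/2}\big)$. Hence $\mathcal B\ge0$ and $|(S-S')\tilde X|^2\le2\|\tilde X\|\mathcal B$. Since $S'$ commutes with $\tilde X$,
$$|S\tilde XS-\tilde X|^2=|S\tilde X-\tilde XS|^2\le8\|\tilde X\|\,\mathcal B .\tag{4.4}$$

*Step 3: points near $y$.* Put $r=|x-y|$ and $W=J^\top XJ$. For small $r$, (J1) and (J2) give $|W|\ge cr$. We also have
$$\tilde X-\tilde Y=\operatorname{diag}(W,0)+O(sr),\qquad\|\tilde X\|\le C(r+s).$$
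As $S\tilde YS=\tilde Y$, (4.2) shows that, for small $s$,
$$|S\tilde XS-\tilde X|\ge|S_{11}WS_{11}-W|-Csr\ge cr/2 .$$
By (4.1), (4.3) and (4.4),
$$2G(u_y^\top Xu_y)\ge r^2\Big(\frac{c'\epsilon}{r+s}-C\Big).$$
So there is $r_*>0$ such that $G(u_y^\top Xu_y)\ge0$ whenever $r\le r_*$ and $s\le r_*$.

*Step 4: the remaining points.* For $r\ge r_*$, (J3) and compactness give $\varphi(W)\ge c''>0$. Since $\tilde X=\operatorname{diag}(W,0)+O(s)$, (4.2) shows that the right side of (4.3) is $\varphi(W)+o(1)$. Fixing a sufficiently small $s$ completes the proof. ∎

We now construct $v$. It is a sum over nested scales. Passing to the next scale magnifies all coordinates strongly, except those of one block, and this block changes cyclically.

Fix an integer $K\ge4$ and a multiple $n$ of $3$ with $n\ge4K+1$. Put $m=2nK$. Split $\mathbb R^m$ into coordinate blocks $Z_0,\dots,Z_{K-1}$ of dimension $2n$, and extend the index periodically to $k\in\mathbb Z$. Let $\Pi_k$ be the projection onto $Z_k$, and let $\Pi_k^\perp=I-\Pi_k$.

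Write $\Pi_k\xi=(z',z'')\in\mathbb R^n\times\mathbb R^n$, and group the indices of $z'$ into triples. To each of the $m-n$ coordinates $\xi_i$ outside $z'$, assign its own pair $\{j(i),l(i)\}$ of indices from different triples. This is possible because $n(n-3)/2\ge n(2K-1)$. For $\tau\in(0,1)$ define, periodically in $k$,
$$\mathcal C_k(\xi)=\sum_{\text{triples }\{i,j,l\}}z'_iz'_jz'_l+\sum_{\xi_i\text{ outside }z'}\xi_i\,z'_{j(i)}z'_{l(i)},\qquad P_k(\xi)=\langle z',z''\rangle+\tau\,\mathcal C_k(\xi).$$
Every monomial of $P_k$ has at least two factors from $Z_k$ and at most one from outside $Z_k$. The Hessian $\mathcal T(\xi)$ of $\mathcal C_0$ with respect to $z'$ is linear in $\xi$, and
$$\operatorname{tr}\mathcal T(\xi)=0,\qquad|\mathcal T(\xi)|=\sqrt2\,|\xi| .\tag{4.5}$$

For a parameter $\lambda\ge10$ and $k\in\mathbb Z$, define
$$\xi^0=x,\qquad\xi^{k+1}=(10\,\Pi_k+\lambda\Pi_k^\perp)\xi^k,\qquad\omega=\lambda^{-1/K},\qquad b_k=(\omega/\lambda)^k .$$
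Fix a smooth function $\zeta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,2]$ and $0$ on $[3,\infty)$. Fix a smooth convex function $\psi$ with $\psi=0$ on $[0,3/2]$, $\psi''>0$ on $[2,3]$ and $\psi'=1$ on $[4,\infty)$. With $r_k=|\Pi_k\xi^{k+1}|$, $s_k=|\Pi_k^\perp\xi^{k+1}|$ and a constant $L_0\ge1$, put
$$\chi_{k+1}=\zeta(r_k)\zeta(s_k),\qquad p_k=b_kP_k(\xi^k),\qquad q_k=b_k|\Pi_k^\perp\xi^k|^2,\qquad w_k=L_0b_{k+1}\zeta(r_k)\psi(s_k).$$
We have $\chi_k=1$ for $|\xi^k|\le2$ and $\chi_k=0$ for $|\xi^k|\ge3\sqrt2$. Since $|\xi^{k+1}|\ge10|\xi^k|$, the support of $\chi_{k+1}$ lies in $\{|\xi^k|<1/2\}$. In particular, $\chi_k\ge\chi_{k+1}$. Set $v(0)=0$ and
$$v=\sum_{k\in\mathbb Z}\big[(\chi_k-\chi_{k+3})p_k+(\chi_k-\chi_{k+1})q_k+\chi_kw_k\big].\tag{4.6}$$
The sum is locally finite in $\mathbb R^m\setminus\{0\}$, so $v$ is smooth there.

Put $\rho=(10\lambda^{K-1})^{-1}$, and define $\gamma$ by $\rho^\gamma=b_K=\lambda^{-K-1}$. Since $\xi^{k+K}=\rho^{-1}\xi^k$,
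$$v(\rho x)=\rho^\gamma v(x),\qquad1<\gamma<1+\frac2{K-1}.\tag{4.7}$$
Hence $v\in C^1(\mathbb R^m)$ and $v_x(0)=0$. Let $x_\pm\in Z_0$ be given by $(z',z'')=(e_1,\pm e_1)/\sqrt8$. At these points only $p_0$ contributes to (4.6), so
$$v(\rho^jx_\pm)=\pm\rho^{j\gamma}/8,\qquad j\in\mathbb Z .\tag{4.8}$$

Let $D_0^2$ denote the Hessian in the variables of $Z_0$. Put
$$\mathcal D=\{5\rho\le|x|\le5\},\qquad\mathcal K_k=\{|\xi^k|\le1\le|\xi^{k+1}|\}.$$
Then $\mathcal K_0\subset\mathcal D$, and the sets $\mathcal K_k$ cover $\mathbb R^m\setminus\{0\}$.

**Lemma 4.2** *One can fix $L_0$, independently of $\tau$, so that the following holds for each $\tau\in(0,1)$ and all sufficiently large $\lambda$. On $\mathcal D$,*
$$D_0^2v=\vartheta\,(D_0^2P_0+E)+\mathcal R,\qquad\vartheta=\chi_0-\chi_3\ge0,$$
*where:*

*(i) $E$ is smooth, and $|E|+|DE|\le\tau^2$ on $\{|x|\le5\}$;*

*(ii) $\mathcal R\ge0$, and $\mathcal R$ is positive definite wherever $\vartheta=0$;*

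*(iii) $\vartheta=1$ and $\mathcal R=0$ in a neighbourhood of $\mathcal K_0$.*

*Proof.* We shall take $\lambda$ so large that $L_0\omega\le1$. The constants $C,c$ below do not depend on $L_0,\tau,\lambda$.

The coefficient of $\chi_{k+1}$ in (4.6) is
$$\Delta_k=p_{k+1}+q_{k+1}+w_{k+1}-p_{k-2}-q_k .$$
Regard these five terms as functions of $\xi=\xi^{k+1}$. We claim that
$$\text{each of them has }C^3\text{ norm at most }Cb_{k+1}\text{ on }\{1/2\le|\xi|\le5\}.\tag{4.9}$$
This is clear for $p_{k+1}$ and $q_{k+1}$. The other three terms are treated as follows.

- We have $q_k=b_{k+1}(\omega\lambda)^{-1}|\Pi_k^\perp\xi|^2$, and $\omega\lambda\ge1$.
- We have $\Pi_{k-2}\xi^{k-2}=(10\lambda^2)^{-1}\Pi_{k-2}\xi$. So the coefficients of $p_{k-2}$ are at most $b_{k-2}\lambda^{-4}=b_{k+1}/(\omega^3\lambda)\le b_{k+1}$.
- We have $w_{k+1}=L_0\omega b_{k+1}\,\zeta(10|\Pi_{k+1}\xi|)\,\lambda^{-1}\psi(\lambda|\Pi_{k+1}^\perp\xi|)$. On its support, $|\xi|\ge1/2$ forces $|\Pi_{k+1}^\perp\xi|\ge2/5$. So $\psi$ is evaluated only where it is affine.

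This proves (4.9).

By the product rule, $D_0^2v=\sum_k\Theta_k$, where
$$\Theta_k=(\chi_k-\chi_{k+3})D_0^2p_k+(\chi_k-\chi_{k+1})D_0^2q_k+\chi_k(D_0^2w_k+\Upsilon_k),$$
$$\Upsilon_k=D_0^2(\chi_{k+1}\Delta_k)-\chi_{k+1}D_0^2\Delta_k .$$
Here we used that $\chi_k=1$ on the support of $\Upsilon_k$. On $\mathcal D$ we have $|\xi^K|\ge5$ and $|\xi^{-1}|\le1/2$. Hence $\Theta_k=0$ and $\chi_k=\chi_{k+1}$ on $\mathcal D$ whenever $|k|\ge K$.

Let $0<|k|<K$. Then $D_0^2p_k=0$, and $r_k$ does not depend on the variables of $Z_0$. Compute in the coordinates $\xi^{k+1}$, which changes $D_0^2$ by a positive scalar factor. The matrix $\Upsilon_k$ vanishes unless $2\le s_k\le3$, and (4.9) gives $|\Upsilon_k|\le Cb_{k+1}\zeta(r_k)$. The matrix $D_0^2w_k$ is nonnegative everywhere, and it is at least $cL_0b_{k+1}\zeta(r_k)I$ where $2\le s_k\le3$. Fixing $L_0\ge C/c$, we obtain
$$\Theta_k\ge(\chi_k-\chi_{k+1})D_0^2q_k\ge0,\qquad D_0^2q_k>0 .\tag{4.10}$$

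For $k=0$ we have $D_0^2q_0=0$. Put
$$E_0=D_0^2w_0+\Upsilon_0,\qquad E_1=\big(1-\zeta(4|\xi^1|)\big)\Theta_1,\qquad E=E_0+E_1 .$$
Where $|\xi^1|\ge1/2$, we have $\Theta_1=\chi_1D_0^2(q_1+w_1)$. Passing from $\xi^1$ to $x$ multiplies $D_0^2$ by $100$, and a further derivative costs a factor at most $\lambda$. Since $b_1\lambda=\omega$, (4.9) bounds the $C^1$ norms of $\Upsilon_0$ and $E_1$ by $C\omega$. Also,
$$w_0=L_0\omega\,\zeta(10|\Pi_0x|)\cdot\lambda^{-1}\psi(\lambda|\Pi_0^\perp x|).$$
The last factor is $1$-Lipschitz, is at most $|x|$, and does not depend on the variables of $Z_0$. Thus $|E|+|DE|\le CL_0\omega$ on $\{|x|\le5\}$, which gives (i) for large $\lambda$.

The matrix $E_0$ vanishes on the support of $\chi_3$, and $\vartheta=1$ on the support of $E_1$. So the decomposition holds with
$$\mathcal R=\zeta(4|\xi^1|)\,\Theta_1+\sum_{0<|k|<K,\ k\ne1}\Theta_k\ \ge0 .$$
Suppose that $\vartheta(x)=0$. Then $\chi_0=\chi_1=\chi_2=\chi_3$ at $x$. Since $\sum_k(\chi_k-\chi_{k+1})=1$, some $k\notin\{0,1,2\}$ with $|k|<K$ has $\chi_k>\chi_{k+1}$ at $x$. Now (4.10) gives (ii).

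Finally, on the open set $\{|x|<3/2,\ |\xi^1|>3/4\}$ we have $\vartheta=1$, and every term of $\mathcal R$ vanishes. This gives (iii). ∎

**Proposition 4.3** *If $\tau$ is sufficiently small and $\lambda$ is then sufficiently large, there is a compact set $\mathbf U$ of invertible $m\times m$ matrices such that*
$$\min_{u\in\mathbf U}G(u^\top v_{xx}(x)u)=0\qquad\text{for all }x\ne0 .$$

*Proof.* We verify the hypotheses of Lemma 4.1 for $\mathcal K_0\subset\mathcal D$. The constants in the $O$-terms depend only on $m$. On $\{|x|\le5\}$ put
$$A(x)=D_0^2P_0(x)+E(x)=\begin{pmatrix}0&I\\I&0\end{pmatrix}+O(\tau).$$
For $\Xi\in\mathbb S(n)$ let $J_0=\binom I\Xi$. If $A$ is replaced by its leading term, the map $\Xi\mapsto J_0^\top AJ_0$ is $\Xi\mapsto2\Xi$. The implicit function theorem therefore gives $\Xi=O(\tau)$, continuous in $y\in\mathcal K_0$, with $J_0^\top A(y)J_0=0$. By Lemma 4.2(i),
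$$J_0^\top A(x)J_0=J_0^\top\big(A(x)-A(y)\big)J_0=\tau\,\mathcal T(x-y)+O(\tau^2|x-y|).\tag{4.11}$$

By (4.5) and (4.11), the matrices $J_0^\top\partial_iA(y)J_0$ are linearly independent, and every $W$ in their span satisfies $|\operatorname{tr}W|\le C\tau|W|$. The orthogonal projection $I_0$ of $I$ onto this span is thus $O(\tau)$, and it is continuous in $y$.

Put $J=J_0(I-I_0)^{1/2}$, regarded as an $m\times n$ matrix with range in $Z_0$. Then (4.11) also holds for $J$, and the matrices $J^\top\partial_iA(y)J$ are traceless. Since $A(y)$ is invertible, Lemma 4.2(iii) gives (J1) and (J2).

For $W'\ge0$ we have $\varphi(W+W')\ge\varphi(W)+\frac12\operatorname{tr}W'$. Hence, for $x\in\mathcal D$,
$$\varphi(J^\top v_{xx}(x)J)\ge\vartheta(x)\,\tau\big(\tfrac\epsilon2-C\tau\big)|x-y|+\tfrac12\operatorname{tr}(J^\top\mathcal R(x)J).$$
For small $\tau$, Lemma 4.2(ii) shows that this is positive when $x\ne y$. This is (J3).

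Lemma 4.1 now supplies $u_y$ for $y\in\mathcal K_0$. We have $v_{xx}(\rho x)=\rho^{\gamma-2}v_{xx}(x)$, and $G$ is positively homogeneous. So the inequality $G(u_y^\top v_{xx}(x)u_y)\ge0$ extends from $\mathcal D$ to all $x\ne0$.

In the variable $\xi^k$, the function $b_k^{-1}v$ has the form (4.6) with the blocks relabelled. The same argument, followed by the linear change back to $x$, supplies $u_y$ for $y\in\mathcal K_1\cup\dots\cup\mathcal K_{K-1}$. Since $\mathcal K_{k+K}=\rho\mathcal K_k$, these $K$ families serve all $y\ne0$. Let $\mathbf U$ be the closure of their union. ∎

**Theorem 4.4** (Loss of smoothness) *For every $\beta\in(0,1)$ there is a dimension $m=d$, depending only on $\beta$, with the following property; $m=144$ works for $\beta=2/3$. Let $0<\underline\sigma<\bar\sigma$ be arbitrary, and let $\mathcal N\subset\mathbb R^m$ be nonempty, compact and nowhere dense. There are a compact set $\mathbf U$ of invertible matrices and a bounded Lipschitz function $\Phi_1(t,x)$ such that the value function of*
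$$dx(s)=u(s)\,dB(s),\qquad V(t,x)=\inf_{u(\cdot)\in\mathcal U[t,T]}\hat{\mathbb E}\Big[\int_t^T\Phi_1(s,x(s))\,ds\Big]$$
*satisfies:*

*(i) for each $t<T$, $V(t,\cdot)$ is not $C^{1,\beta}$ in any neighbourhood of any point of $\mathcal N$;*

*(ii) $|V(t,x)|\le C\operatorname{dist}(x,\mathcal N)^3$.*

*This problem satisfies Assumptions 3.1 and 3.4.*

*Proof.* Choose $K\ge4$ with $2/(K-1)\le\beta$. For $\beta=2/3$ take $K=4$ and $n=18$, so that $m=144$. Let $v$ and $\mathbf U$ be as in Proposition 4.3. The operator $F(M)=\min_{u\in\mathbf U}G(u^\top Mu)$ is Lipschitz and positively homogeneous.

Put $\bar v(x)=\zeta(4|x|)v(x)$. Let $\varrho=-F(\bar v_{xx})$ away from $0$, and $\varrho(0)=0$. Both functions are supported in $\{|x|\le3/4\}$. Both are Lipschitz, since $\bar v\in C^1$ and $\varrho$ vanishes on $\{|x|<1/2\}$.

As $\mathcal N$ is nowhere dense, there are distinct points $x_j\notin\mathcal N$ that accumulate at every point of $\mathcal N$ and satisfy $\operatorname{dist}(x_j,\mathcal N)\to0$. Choose disjoint closed balls around them, with radii $d_j\le\frac12\operatorname{dist}(x_j,\mathcal N)$. Define
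$$\Psi(x)=\sum_jd_j^3\,\bar v\Big(\frac{x-x_j}{d_j}\Big),\qquad\Phi_1(t,x)=\Psi(x)+(T-t)\sum_jd_j\,\varrho\Big(\frac{x-x_j}{d_j}\Big).$$
In each sum the terms have disjoint supports and uniformly bounded Lipschitz constants. Hence $\Phi_1$ is bounded and Lipschitz. Also $|\Psi|\le C\operatorname{dist}(\cdot,\mathcal N)^3$.

We check that $w=(T-t)\Psi$ is a viscosity solution of $w_t+F(w_{xx})+\Phi_1=0$ for $t<T$.

- Away from $\mathcal N$ and the points $x_j$, it is a smooth solution.
- At points of $\mathcal N$, its second-order expansion is zero and $\Phi_1=0$. Both viscosity inequalities follow from $F(0)=0$ and monotonicity.
- At a point $x_j$, no smooth function touches $w$ from either side. This follows from (4.8), because $v_x(0)=0$ and $\gamma<2$.

Since $w(T,\cdot)=0$, Proposition 3.3 gives $V=w$, and (ii) follows. By (4.7) we have $\gamma<1+\beta$. So (4.8) shows that $\Psi$ is not $C^{1,\beta}$ near any $x_j$, which proves (i). ∎

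**Corollary 4.5** *Let $m=144$. Any admissible threshold $\delta(m,R)$ in Theorem 3.6 tends to $0$ as $R\to\infty$. Theorem 3.7 is false without the invertibility of the Hessian. Under Assumptions 3.1 and 3.4 alone, the set of points near which $V$ is not $C^{1,2}$ can have positive measure.*

*Proof.* For any $\kappa>1$, the problem of Theorem 4.4 satisfies the first two conditions in (3.3) for all large $R$. Hence $\delta(m,R)<\kappa-1$ for those $R$. By (ii), $V$ has the second-order expansion $\pi=0$ at every point of $(0,T)\times\mathcal N$, although it is not $C^{1,2}$ near these points. Finally, $\mathcal N$ may be chosen with positive measure. ∎

## §5 Conclusion

Firstly, under Assumptions 3.1 and 3.4, the smoothness hypothesis in the HJB theorem of [9] has been replaced, for $t<T$, by condition (3.3) on the data. It suffices that either the ambiguity or the controller's influence on the shape of the covariance be small. The minimizer of the Hamiltonian is then a feedback that guarantees the value in every closed-loop model.

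Secondly, without (3.3), the value function is still classical near points where it has a second-order expansion with invertible Hessian. Theorem 4.4 shows that nondegeneracy alone is not sufficient. In one fixed dimension, arbitrarily small ambiguity can destroy the regularity that the same problem has without ambiguity.

Finally, several questions remain. The threshold $\delta(m,R)$ comes from a compactness argument and is not explicit. We have not determined the least dimension in which smoothness can fail, nor whether it can fail for $C^\infty$ costs. Degenerate diffusions, such as a wealth equation in which the risky position may vanish, are not covered.
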